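\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,cite,fullpage}

\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{assumption}{H\!\!}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\olx}{\overline{\bm x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\QED}{\hfill\textbf{Q.E.D.}\medskip}

\begin{document}
\title{Perfect Recovery of Sparse Gene Regulatory Networks without Linearization: the Exact Number of Perturbation Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many single-gene perturbations determine a gene regulatory network (GRN) from its steady states? Wai, Scaglione, Harush, Barzel and Leshem gave a sufficient condition for a linearized, one-step approximation of the dynamics. It needs non-negative weights, partial knowledge of the support, and perturbed genes that directly regulate every gene through an expander graph. We treat the exact nonlinear model. For almost all signed weights and perturbation levels, we prove that a matching condition on reachability is necessary and sufficient for perfect recovery. In a strongly connected GRN with maximum in-degree $d_{max}$, perturbing any $d_{max}+1$ genes suffices, however large the network, and fewer than $d_{max}$ experiments do not. We also give two guarantees for a linear program, which hold for non-negative weights under an explicit weak coupling condition and include gene deletions. The first weakens the earlier expander condition. The second recovers a random GRN with $n$ genes and fixed in-degree from $O(n^{\gamma}\log n)$ experiments, where $\gamma<1/2$ tends to zero with the coupling. On these networks the earlier condition requires almost all genes to be perturbed.
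\end{abstract}

\section{Introduction}
A perturbation experiment holds one gene at a chosen level and records where the other genes settle. Such data are causal and directional, but they are expensive, so one wants to know how few experiments determine a sparse gene regulatory network (GRN). Wai, Scaglione, Harush, Barzel and Leshem \cite{rids} studied this question for a standard nonlinear model. Their main theorem shows that a linear program recovers the regulators of a gene under an expander condition on the edges leaving the perturbed genes. It assumes that (a) the non-edges out of the perturbed genes are known, (b) the weights are non-negative, (c) a one-step approximation of the response is exact, (d) the response function equals its first order expansion, and (e) no perturbation raises the level of its target. Assumptions (c) and (d) do not hold for the Hill kinetics that motivate the model. Moreover, every gene must have a perturbed gene among its direct regulators. With bounded out-degrees, this takes a number of experiments proportional to the number $n$ of genes.

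Identifiability from perturbed stationary points was pursued for further dynamics in \cite{wai19}, and compressed sensing conditions for linear networks of unknown topology appear in \cite{hayden}. For linear networks of known topology, generic identifiability is characterized by vertex-disjoint paths \cite{hgb,gross}. For nonlinear acyclic networks, Vizuete and Hendrickx \cite{vh24,vh25} prove that such paths are sufficient, and show that they are not necessary in additive models. They assume a known topology and access to entire input--output maps, so experiments are not counted. Sontag's theorem \cite{sontag} does count experiments. It says that $2r+1$ generic ones distinguish all that can be distinguished in an analytic model with $r$ parameters, but it does not say what can be distinguished. Recently, Salehkaleybar \cite{saleh} showed that, under nondegeneracy assumptions, one intervention per strongly connected component identifies a linear diffusion up to scale. There each experiment supplies a full covariance matrix, while here it supplies one vector.

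In this paper we determine which sets of experiments identify the nonlinear model of \cite{rids} when the topology is unknown. Theorem~\ref{thm:id} gives a necessary and sufficient condition, valid for almost all weights and perturbation levels, and uses none of (a)--(e). An experiment may act through a path of any length, and the paths of different experiments may overlap. The resulting threshold for a gene in a strongly connected GRN is exactly its in-degree. We then turn to polynomial time recovery, for non-negative weights and weak coupling. Theorem~\ref{thm:lp} establishes the conclusion of \cite{rids} for the exact dynamics, under less expansion and with no knowledge of the support. Theorem~\ref{thm:rand} shows that the same linear program recovers random sparse GRNs from a vanishing fraction of the $n$ possible deletions, although most genes then have no perturbed regulator.

Several ideas behind the last two theorems come from linear problems. The golden ratio threshold in \cite{rids} goes back to Wang, Xu and Tang \cite{wxt}. For a given linear measurement matrix, expansion above $1/2$ was used by Chandar, Shah and Wornell \cite{csw}, and minimal expansion with generic entries by Khajehnejad et al.\ \cite{kdxh}. Our screening rule is a weighted form of the count-min estimate \cite{cm}. Its use on random graphs parallels the reconstruction of a graph from distances to a few landmarks \cite{mz,bastide}. The difficulty in our setting is that the measurement matrix is itself produced by the unknown nonlinear network, feedback included.

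\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and use bold letters for vectors and matrices. The columns of ${\bm M}$ indexed by $T$ form ${\bm M}_T$, and ${\bf e}_j$ is the $j$th unit vector. The number of non-zero entries of ${\bm a}$ is $\|{\bm a}\|_0$. Scalar functions act on vectors entrywise. The terms ``null'' and ``almost every'' refer to Lebesgue measure, and $\log$ is the natural logarithm.

\section{Method \& Main Results}
Let $G=([n],E)$ be a directed graph without self-loops, where $(i,j)\in E$ is an edge from $j$ to $i$. The regulators of gene $i$ form the set $\cP_i=\{j:(i,j)\in E\}$, of size $d_i\geq1$, and $d_{max}=\max_i d_i$. The weight matrix ${\bm A}$ has support $E$ and rows ${\bm a}_i$, and we view it as a point of $\RR^E$. As in \cite{rids}, the dynamics are
\begin{equation}\label{eq:ode}
\textstyle \dot x_i=-x_i+\sum_{j}A_{ij}\,h(x_j),
\end{equation}
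with a known response function $h$ and noiseless measurements.

Experiment $k\in[K]$ holds gene $p_k$ at level $z_k$ and returns a steady state ${\bm x}[k]$. We also observe an unperturbed steady state ${\bm x}[0]=\olx$. With $\cK_i=\{k\in[K]:p_k\neq i\}$, the data satisfy
\begin{equation}\label{eq:steady}
x_{p_k}[k]=z_k\quad(k\in[K]),\qquad x_i[k]={\bm a}_i^\top h({\bm x}[k])\quad(i\in[n],\ k\in\{0\}\cup\cK_i).
\end{equation}
Let $\cR(p)$ be the set of genes reachable from $p$, including $p$. The genes outside $\cR(p_k)$ form an autonomous subsystem and stay at rest when the experiment starts from $\olx$. We therefore require throughout that
\begin{equation}\label{eq:rest}
x_j[k]=\overline x_j\qquad\text{for } j\notin\cR(p_k).
\end{equation}
The sparsest explanation of the data for gene $i$ is given by
\begin{equation}\label{eq:l0}
\min_{\hat{\bm a}\in\RR^n}\ \|\hat{\bm a}\|_0\quad{\rm s.t.}\quad \hat a_i=0,\quad x_i[k]=\hat{\bm a}^\top h({\bm x}[k])\ \ \forall\,k\in\{0\}\cup\cK_i .
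\end{equation}
If ${\bm a}_i$ is not its unique solution, then a different network, at least as sparse as ${\bm A}$, has the same steady states. Hence \eqref{eq:l0} marks the limit of what sparsity can achieve.

\subsection{A necessary and sufficient condition for perfect GRN recovery}
We need one property of the response function.
\begin{assumption}\label{ass:h}
The function $h:(0,\infty)\to(0,\infty)$ is real analytic, and its dilates $x\mapsto h(tx)$, $t>0$, span a space of infinite dimension.
\end{assumption}
Every Hill function $h(x)=cx^b/(1+\beta x^b)$ with $b,c,\beta>0$ satisfies H\ref{ass:h}, because its dilates are rational functions of $x^b$ with distinct poles. For a set $Q$ of genes, let
\[
N_i(Q)=\{k\in\cK_i:\ \cR(p_k)\cap Q\neq\emptyset\}
\]
be the set of experiments that can affect $Q$ and do not clamp $i$.

\begin{Theorem}\label{thm:id}
Assume H\ref{ass:h}. Fix $G$ and the perturbed genes $p_1,\dots,p_K$, with repetitions allowed. There is a null set $\cN\subset\RR^E\times(0,\infty)^K$ such that the following holds for every $({\bm A},{\bm z})\notin\cN$, every choice of positive steady states satisfying \eqref{eq:steady} and \eqref{eq:rest}, and every $i\in[n]$. The row ${\bm a}_i$ is the unique solution of \eqref{eq:l0} if and only if
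\begin{equation}\label{eq:hall}
|N_i(Q)|\geq|Q|-1\qquad\text{for all }Q\subseteq[n]\setminus\{i\}\text{ with }|Q\setminus\cP_i|\leq1 .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:id}. The weights may have either sign and any size, the perturbations may be large, and the system may have several steady states. The necessity of \eqref{eq:hall} holds for all weights with support $E$. It persists when ${\bm a}_i\geq{\bm 0}$ and the constraint $\hat{\bm a}\geq{\bm 0}$ is added.

Taking $|Q|=d_i+1$ in \eqref{eq:hall} gives $|\cK_i|\geq d_i$. If every perturbed gene reaches all genes, then $N_i(Q)=\cK_i$ for all $Q\neq\emptyset$, and this is the only constraint. We obtain the following count.

\begin{Corollary}\label{cor:count}
In the setting of Theorem~\ref{thm:id}, let $d_{max}\leq n-2$. Perfect recovery of ${\bm A}$ requires $K\geq d_{max}$. If $\cR(p_k)=[n]$ for all $k$, in particular if $G$ is strongly connected, then ${\bm a}_i$ is recovered if and only if $|\cK_i|\geq d_i$. In this case any $d_{max}+1$ distinct perturbed genes recover ${\bm A}$, and so do any $d_{max}$ experiments on genes of in-degree less than $d_{max}$.
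\end{Corollary}

Condition \eqref{eq:hall} holds as soon as the regulators of $i$ can be assigned to distinct experiments in $\cK_i$ that lie upstream of them. All the connecting paths may pass through one gene. After linearization, the responses behind such a bottleneck have rank one, so the theorem depends on the nonlinearity.

Neither H\ref{ass:h} nor the exclusion of special levels can simply be dropped. Suppose that $p$ is the only regulator of two genes, one of which regulates $i$, and that only $p$ is perturbed. If $h(x)=x^b$, the outputs of the two genes are proportional across all the data, and ${\bm a}_i$ is not determined. The same happens for a Hill function if the only experiment deletes $p$.

\subsection{Recovery by linear programming}
We next replace \eqref{eq:l0} by a linear program. From here on the $p_k$ are distinct, and $z_k=0$ is allowed. In place of the approximations (c) and (d), we use quantitative bounds.

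\begin{assumption}\label{ass:weak}
The non-zero weights lie in $[a_-,a_+]$, where $a_->0$ is known. All levels $\overline x_j$, and all $x_j[k]$ with $j\neq p_k$, lie in an interval on which $h$ is differentiable and $0<\sigma_-\leq h'\leq\sigma_+$. Also $h(z_k)\neq h(\overline x_{p_k})$ for all $k$. We put
\[
w_\pm=a_\pm\sigma_\pm,\qquad \lambda=w_+/w_-,\qquad \kappa=d_{max}\,w_+,
\]
and assume $\kappa\leq1/2$.
\end{assumption}
Thus $\lambda$ measures the heterogeneity of the network and $\kappa$ its coupling. Section~\ref{sec:disc} verifies H\ref{ass:weak} for Hill kinetics. The normalized responses
\[
g_{kj}=\frac{h(\overline x_j)-h(x_j[k])}{h(\overline x_{p_k})-h(z_k)}
\]
have an exact expansion, which replaces \cite[Proposition~1]{rids}.

\begin{Prop}\label{prop:walk}
Assume H\ref{ass:weak} and fix $k$. One can assign to the edges gains in $[w_-,w_+]$ so that $g_{kj}$ is the sum, over all walks from $p_k$ to $j$ that do not return to $p_k$, of the product of the gains along the walk. In particular $g_{kj}\geq0$, and if $j$ is at distance $L\geq1$ from $p_k$, then
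\[
w_-^L\leq g_{kj}\leq2w_+\kappa^{L-1}.
\]
\end{Prop}
The proof is in Appendix~\ref{app:walk}. Since all responses to an experiment have one sign, a gene cannot respond much less than one of its regulators. This suggests the following set of non-regulators, which is computed from the data:
\begin{equation}\label{eq:mask}
\cS_i=\big\{j\neq i:\ |\overline x_i-x_i[k]|<a_-\,|h(\overline x_j)-h(x_j[k])|\ \text{ for some }k\in\cK_i\big\}.
\end{equation}
The mask in \cite{rids} tests only the perturbed genes, whereas \eqref{eq:mask} tests all genes. With this change, we solve the program of \cite{rids}:
\begin{equation}\label{eq:lp}
\min_{\hat{\bm a}\geq{\bm 0}}\ \|\hat{\bm a}\|_1\quad{\rm s.t.}\quad \hat a_j=0\ \ \forall\,j\in\cS_i\cup\{i\},\quad x_i[k]=\hat{\bm a}^\top h({\bm x}[k])\ \ \forall\,k\in\{0\}\cup\cK_i .
\end{equation}

Let $B_i$ be the bipartite graph between the genes and the experiments $k$ with $p_k\notin\cP_i\cup\{i\}$, in which $j$ is adjacent to $k$ when $p_k$ regulates $j$. For a set $Q$ of genes, let $\Gamma(Q)$ be its neighborhood in $B_i$ and $e(Q)$ its number of edges. We call $B_i$ an $(m,\delta)$-\emph{expander}, for an integer $m$ and $\delta\in(0,1]$, if $|\Gamma(Q)|\geq\delta e(Q)$ whenever $|Q|\leq m$. Suppose that the degrees of the genes in $B_i$ lie in $[\underline D,\overline D]$ with $\underline D\geq1$, and let $\rho=\underline D/\overline D$. Besides (a)--(e), Theorem~1 of \cite{rids} assumes such an expander with
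\begin{equation}\label{eq:old}
\rho\delta>(\sqrt5-1)/2,\qquad(1+\rho\delta)\,d_i\leq m .
\end{equation}

\begin{Theorem}\label{thm:lp}
Assume H\ref{ass:weak} with $\kappa<1/(2d_{max}\lambda^2)$. Let $B_i$ be an $(m,\delta)$-expander with
\begin{equation}\label{eq:new}
\tau:=\Big(1+\frac{1-\delta}{\rho\delta}\Big)d_i<m .
\end{equation}
Then ${\bm a}_i$ is the only feasible point of \eqref{eq:lp} in each of the following cases:
\begin{enumerate}
\item[(i)] $\delta>1/2$ and $\kappa\leq(1+2\lambda)^{-\tau}$;
\item[(ii)] $\delta\geq1/\underline D$, H\ref{ass:h} holds, the steady states are positive, and $({\bm A},{\bm z})\notin\cN$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:lp}. Condition \eqref{eq:old} gives $1-\delta\leq1-\rho\delta<(\rho\delta)^2$, so it implies both \eqref{eq:new} and $\delta>1/2$. Case (i) therefore covers every graph covered by \cite{rids}, and it has no exceptional weights or levels. Case (ii) needs only minimal expansion. The bounds on $\kappa$ do not involve $n$ or $K$.

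\subsection{Recovery of random GRNs from indirect responses}
Theorem~\ref{thm:lp} still asks every gene to have a perturbed regulator. The mask \eqref{eq:mask} also exploits responses that have traveled many steps, and this removes the requirement for typical sparse networks. In a \emph{random GRN of in-degree $d$}, the sets $\cP_i$ are independent, uniformly random $d$-subsets of $[n]\setminus\{i\}$.

\begin{Theorem}\label{thm:rand}
Fix $d\geq5$. Let $\lambda\geq1$ and $0<\kappa\leq1/(8\lambda)$, possibly depending on $n$, and set
\[
\gamma=\frac{\log\lambda}{\log(\lambda/\kappa)}<\frac12,\qquad
s=\Big\lfloor\gamma\log_dn+\frac{\log(80d\lambda^2)}{\log(\lambda/\kappa)}\Big\rfloor .
\]
Let $G$ be a random GRN of in-degree $d$, and perturb any $K\geq6000\,d^{s+2}\log n$ distinct genes chosen independently of $G$. With probability at least $1-n^{-1/2+o(1)}$, the following holds. For all weights, response functions, levels and steady states satisfying H\ref{ass:weak} with these $\lambda$ and $\kappa$, and for all $i$, the row ${\bm a}_i$ is the only feasible point of \eqref{eq:lp}.
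\end{Theorem}

The proof is in Appendix~\ref{app:rand}. As $\lambda/\kappa\geq8\lambda^2$, the second term in $s$ is at most $\log_8(80d)$. So $K=C_d\,n^\gamma\log n$ experiments suffice, where $C_d$ depends only on $d$. If $\kappa<1/(80d\lambda\,n^{\log_d\lambda})$, then $s=0$ and $K=O(d^2\log n)$ suffice. The weights may be chosen adversarially after the graph and the perturbed genes are known.

\section{Examples \& Discussions}\label{sec:disc}
\textbf{Hill kinetics.} Let $h(x)=x^b/(1+x^b)$, and let all in-degrees equal $d\geq2$. Take weights in $[a_-,ca_-]$ with $da_-\geq4$, and put $I=[da_-/4,\,cda_-]$. On $I$ we have $1/2\leq h\leq1$, and at most one regulator of a gene is clamped. So if the unclamped levels lie in $I$, their inputs ${\bm a}_j^\top h({\bm x})$ lie in $I$ too. This box is therefore invariant under \eqref{eq:ode}, with or without a deletion, and it contains a steady state by Brouwer's theorem. Since $bx^{-b-1}/4\leq h'(x)\leq bx^{-b-1}$ for $x\geq1$, we may take
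\[
\lambda=(4c)^{b+2},\qquad\kappa=4bc\,(da_-/4)^{-b}.
\]
Thus H\ref{ass:weak} holds for deletions once $da_-$ is large, and $\gamma=O(1/\log(da_-))$ for fixed $b$ and $c$. In particular, fix any Hill exponent, any range of positive weights and any $\epsilon>0$. For every sufficiently large fixed $d$, and with probability tending to one as $n\to\infty$, the linear program recovers a random GRN from $n^\epsilon$ deletions.

\medskip
\noindent\textbf{Number of experiments.} Condition \eqref{eq:old} forces $K$ to grow with $n$, even when hubs are available. Indeed, if $\delta>1/2$, every non-empty set of at most $m$ genes has an experiment adjacent to exactly one of its members. The sums modulo $2$ of $\lceil d_i/2\rceil$ adjacency columns are then all different, which gives
\[
K\geq\log_2\binom{n}{\lceil d_i/2\rceil}\geq\frac{d_i}{2}\log_2\frac{n}{d_i}.
\]
Corollary~\ref{cor:count} replaces this by the optimal value $d_i$. On a random GRN the gap is wider. If at most $(1-\epsilon)n$ genes are chosen in advance, then with probability tending to one some gene has no perturbed regulator. So the condition of \cite{rids} needs $K=(1-o(1))n$ in the setting of Theorem~\ref{thm:rand}.

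\medskip
\noindent\textbf{Computational complexity.} All masks \eqref{eq:mask} are found in $O(n^2K)$ arithmetic operations. Under Theorems~\ref{thm:lp} and~\ref{thm:rand}, the program \eqref{eq:lp} then reduces to a linear system in at most $\tau$, respectively $d$, unknowns. Problem \eqref{eq:l0} is solved by enumerating $O(n^{d_i})$ supports, which takes polynomial time when the in-degree is bounded.

\medskip
\noindent\textbf{Conclusions.} For almost all weights and levels, perfect recovery of the nonlinear model is decided by a matching between genes and upstream experiments. Under weak coupling, a linear program achieves recovery on expanders and on random sparse networks. All three theorems concern exact data and a known response function, as does the theorem of \cite{rids}. Responses decay with distance, so the use of distant perturbations demands precise measurements, and we have not quantified this cost. We also leave open whether the factor $n^\gamma$ is needed, and whether the threshold of Theorem~\ref{thm:id} can be reached in time polynomial in both $n$ and $d_{max}$.

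\appendix

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}
\textbf{Proof Outline.} We first show that the responses of all genes downstream of one perturbed gene are linearly independent functions of its level. For this we parametrize all pairs of weights and steady states by a connected set, and check independence on a spanning tree. The minors of the data matrix are linear in each experiment, so they are then governed by matchings. Hall's theorem completes the proof.

We use three standard facts. A real analytic function on a connected open set vanishes either identically or on a null set. A $C^1$ map between open sets of equal dimension sends null sets to null sets. Analytic functions on an interval are linearly independent if and only if their Wronskian is not identically zero.

\subsection{Responses to one perturbed gene}
Call ${\bm x}\in(0,\infty)^n$ a \emph{$p$-state at level $z$} if $x_p=z$ and $x_j={\bm a}_j^\top h({\bm x})$ for all $j\neq p$. Let $\Delta_0({\bm A},{\bm x})$ be the determinant of ${\bm I}-{\bm A}\,{\rm diag}(h'({\bm x}))$, and let $\Delta_p$ be the determinant with row and column $p$ removed. If $\Delta_p\neq0$ at a $p$-state, the implicit function theorem gives a locally unique analytic branch ${\bm x}(\zeta)$ of $p$-states through it, for levels $\zeta$ near $z$ and fixed ${\bm A}$.

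\begin{Lemma}\label{lem:one}
Assume H\ref{ass:h}.
\begin{enumerate}
\item[(i)] For almost every ${\bm A}$, every positive unperturbed steady state has $\Delta_0\neq0$ and satisfies $\sum_{l\in U}A_{il}h(\overline x_l)\neq0$ for all $i$ and all non-empty $U\subseteq\cP_i$.
\item[(ii)] For each $p$ and almost every $({\bm A},z)$, every $p$-state at level $z$ has $\Delta_p\neq0$, and the functions $1$ and $h(x_j(\zeta))$, $j\in\cR(p)$, are linearly independent on every small neighborhood of $z$.
\end{enumerate}
\end{Lemma}

\noindent\textbf{Proof.} (i) Choose a regulator $\pi(j)\in\cP_j$ for each $j$. As $h>0$, the $j$th steady state equation is equivalent to
\begin{equation}\label{eq:solve}
A_{j\pi(j)}=\frac{x_j-\sum_{l\neq\pi(j)}A_{jl}h(x_l)}{h(x_{\pi(j)})}.
\end{equation}
So the solutions $({\bm A},{\bm x})\in\RR^E\times(0,\infty)^n$ are parametrized analytically by ${\bm x}$ and the remaining weights, which we call free. The parameter set $(0,\infty)^n\times\RR^{|E|-n}$ is connected and has dimension $|E|$. Its map to ${\bm A}$ preserves null sets. It is thus enough to find, for each quantity in (i), one parameter at which it is non-zero.

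For the sums, take small positive free weights, so that all weights are positive. For $\Delta_0$, set the free weights to zero and all $x_j=\xi$. Then $\Delta_0=\det({\bm I}-\eta(\xi)\bm\Pi)$, where $\bm\Pi$ is the $0/1$ matrix of $\pi$ and $\eta(\xi)=\xi h'(\xi)/h(\xi)$. The polynomial $\det({\bm I}-t\bm\Pi)$ equals $1$ at $t=0$, so it has finitely many roots. The continuous function $\eta$ is not constant, since otherwise $h(x)=cx^b$, contrary to H\ref{ass:h}. Hence $\Delta_0\neq0$ for some $\xi$.

(ii) Choose $\pi(j)\in\cP_j$ for $j\neq p$. When $j\in\cR(p)$, let it be the predecessor of $j$ on a shortest path from $p$. When $j\notin\cR(p)$, necessarily $\pi(j)\notin\cR(p)$. Now \eqref{eq:solve}, for $j\neq p$, parametrizes all pairs of weights and $p$-states by $(0,\infty)^n\times\RR^{|E|-n+1}$. This set has dimension $|E|+1$, so its map to $({\bm A},x_p)$ preserves null sets.

By Cramer's rule, a branch satisfies $d{\bm x}/d\zeta={\bm F}({\bm A},{\bm x})/\Delta_p({\bm A},{\bm x})$ with ${\bm F}$ analytic on $\RR^E\times(0,\infty)^n$. The Wronskian of the functions in (ii) therefore equals $W/\Delta_p^q$, for an integer $q$ and a function $W$ that is analytic on the whole parameter set. It suffices to find one parameter with $\Delta_pW\neq0$.

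Set the free weights to zero. Give the genes outside $\cR(p)$ a common level $\xi$, chosen as in (i) so that their block of the Jacobian is nonsingular. For $j\in\cR(p)\setminus\{p\}$ we choose $A_{j\pi(j)}=t_j>0$. Then $f_j(\zeta)=h(x_j(\zeta))$ is defined for all $\zeta>0$ by
\[
f_p(\zeta)=h(\zeta),\qquad f_j(\zeta)=h\big(t_jf_{\pi(j)}(\zeta)\big).
\]
The functions $1$ and $f_p$ are independent. We pick the $t_j$ in order of distance from $p$, keeping independence. At step $j$, the function $f_{\pi(j)}$ is not constant, so its range contains an interval. Composition with $f_{\pi(j)}$ is therefore injective on analytic functions on $(0,\infty)$. By H\ref{ass:h}, the functions $h(tf_{\pi(j)})$, $t>0$, span a space of infinite dimension. One of them lies outside the span of the functions already chosen, and this fixes $t_j$.

Finally, choose $\zeta$ at which the Wronskian is non-zero. The Jacobian is block diagonal, and its block on $\cR(p)\setminus\{p\}$ is triangular with unit diagonal. So $\Delta_p\neq0$ there as well. \QED

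\subsection{From matchings to ranks}
Fix $i$, and write $\cP=\cP_i$ and ${\bm a}={\bm a}_i$. Let ${\bm M}$ have rows indexed by $\{0\}\cup\cK_i$ and entries
\begin{equation}\label{eq:M}
M_{0j}=h(\overline x_j),\qquad M_{kj}=h(\overline x_j)-h(x_j[k]).
\end{equation}
The steady state constraints in \eqref{eq:l0} and \eqref{eq:lp} say that ${\bm M}\hat{\bm a}={\bm M}{\bm a}$. Join row $0$ to every gene, and row $k$ to the genes in $\cR(p_k)$. By \eqref{eq:rest}, ${\bm M}$ vanishes at all pairs that are not joined. Call a set of genes \emph{matchable} if its members can be assigned to distinct rows joined to them.

\begin{Lemma}\label{lem:rank}
Assume H\ref{ass:h}. Outside a null set $\cN$ of pairs $({\bm A},{\bm z})$, the following holds for all positive steady states satisfying \eqref{eq:steady} and \eqref{eq:rest}, and all $i$. Let $l\in U\subseteq\cP$, and let $T'$ be a set of genes disjoint from $U$. If $T'\cup\{l\}$ is matchable, then the matrix $[\,{\bm M}_{T'}\ \ {\bm M}_U{\bm a}_U\,]$ has rank $|T'|+1$.
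\end{Lemma}

\noindent\textbf{Proof.} Call a positive solution $({\bm A},{\bm z},{\bm x}[0],\dots,{\bm x}[K])$ of \eqref{eq:steady} and \eqref{eq:rest} \emph{regular} if each of its states satisfies the conclusion of Lemma~\ref{lem:one}. Outside a null set of $({\bm A},{\bm z})$, all solutions are regular. Consider a regular solution with parameters $({\bm A}^0,{\bm z}^0)$. By the implicit function theorem, all solutions near it are given by analytic functions ${\bm x}[0]({\bm A})$ and ${\bm x}[k]({\bm A},z_k)$ on an open box around $({\bm A}^0,{\bm z}^0)$. Countably many such neighborhoods cover the regular solutions, and there are finitely many choices of $i,U,l,T'$.

Fix one box, one such choice, and a matching of $T'\cup\{l\}$. Let $D({\bm A},{\bm z})$ be the minor of $[\,{\bm M}_{T'}\ \ {\bm M}_U{\bm a}_U\,]$ on the matched rows. It is enough to prove that $D$ is not identically zero on the box.

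Keep ${\bm A}={\bm A}^0$. Row $k\geq1$ of ${\bm M}$ then depends only on $z_k$. Its entries outside $\cR(p_k)$ stay zero, because those genes solve a closed system that does not involve $z_k$. The Jacobian of that system is nonsingular, being a diagonal block of a nonsingular block triangular matrix. By Lemma~\ref{lem:one}(ii), the entries inside $\cR(p_k)$ satisfy no linear relation as $z_k$ varies. So the values of row $k$ span ${\rm span}\{{\bf e}_j^\top:j\in\cR(p_k)\}$.

Suppose that $D({\bm A}^0,\cdot)\equiv0$. The minor is linear in each row of ${\bm M}$, and the $z_k$ vary independently. It therefore still vanishes when each matched row $k\geq1$ is replaced by ${\bf e}_j^\top$, where $j$ is its matched gene. After this replacement, every row of the minor other than row $0$ has a single non-zero entry, and these entries lie in distinct columns. Up to sign, the minor equals
\[
\begin{cases}
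A_{il}&\text{if row $0$ is not matched},\\
A_{il}\,h(\overline x_j)&\text{if row $0$ is matched to }j\in T',\\
\sum_{u\in U}A_{iu}h(\overline x_u)&\text{if row $0$ is matched to }l.
\end{cases}
\]
All three are non-zero by Lemma~\ref{lem:one}(i), a contradiction. \QED

We also include in $\cN$ the pairs for which some weight on $E$ is zero.

\subsection{Completing the proof}
\textbf{Sufficiency.} A non-empty set $Q$ is joined to $|N_i(Q)|+1$ rows. By Hall's theorem, \eqref{eq:hall} implies that $\cP$ and every $\cP\cup\{j\}$ with $j\neq i$ are matchable. Lemma~\ref{lem:rank}, with $U=\{l\}$ and $T'=\cP\setminus\{l\}$, shows that ${\bm M}_\cP$ has full column rank.

Suppose that $\hat{\bm a}\neq{\bm a}$ is feasible for \eqref{eq:l0} and has support $T$ with $|T|\leq d_i$. Then $T\not\subseteq\cP$. Pick $j\in T\setminus\cP$, put $U=\cP\setminus T$, and let $T'$ be a largest matchable subset of $T$. Every non-zero minor of ${\bm M}_T$ yields a matching, so ${\rm rank}\,{\bm M}_T\leq|T'|$.

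The matchable sets are the independent sets of a matroid \cite{ef}. Thus a matchable set can be extended by some element of any larger one. Since $|\cP\cup\{j\}|=d_i+1>|T'|$, there is $l\in(\cP\cup\{j\})\setminus T'$ such that $T'\cup\{l\}$ is matchable. By maximality $l\notin T$, so $l\in U$. Lemma~\ref{lem:rank} now shows that ${\bm M}_U{\bm a}_U$ is not in the column space of ${\bm M}_T$. But feasibility gives ${\bm M}_U{\bm a}_U={\bm M}_T(\hat{\bm a}-{\bm a})_T$, a contradiction.

\medskip
\noindent\textbf{Necessity.} If $Q$ violates \eqref{eq:hall}, then ${\bm M}_Q$ has fewer than $|Q|$ non-zero rows. So ${\bm M}{\bm c}={\bm 0}$ for some ${\bm c}\neq{\bm 0}$ supported in $Q$. At most one non-zero entry of ${\bm c}$ lies outside $\cP$, and we choose the sign so that it is positive if it exists. Row $0$ of ${\bm M}$ is positive, so $c_l<0$ for some $l\in\cP$. With $t=-A_{il}/c_l\neq0$, the vector ${\bm a}+t{\bm c}$ is feasible, differs from ${\bm a}$, and has at most $d_i$ non-zero entries. If ${\bm a}\geq{\bm 0}$, choosing the $l$ with the least $t$ makes this vector non-negative. \QED

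\section{Proof of Proposition~\ref{prop:walk}}\label{app:walk}
Let $j\neq p_k$. By the mean value theorem, $h(\overline x_j)-h(x_j[k])=\sigma_j(\overline x_j-x_j[k])$ for some $\sigma_j\in[\sigma_-,\sigma_+]$. Subtracting the equations \eqref{eq:steady} gives
\[
g_{kp_k}=1,\qquad g_{kj}=\sum_{l\in\cP_j}\sigma_jA_{jl}\,g_{kl}\quad(j\neq p_k).
\]
The gains $\sigma_jA_{jl}$ lie in $[w_-,w_+]$, and their row sums are at most $\kappa<1$. The system has a unique solution, given by its Neumann series, which is the stated sum over walks. A shortest path gives the lower bound. Counting backwards, there are at most $d_{max}^{L'-1}$ walks of length $L'\geq1$ between two given genes. The walks of length at least $L$ between them thus have total gain at most
\begin{equation}\label{eq:tail}
\sum_{L'\geq L}w_+^{L'}d_{max}^{L'-1}\leq2w_+\kappa^{L-1}.
\end{equation}
This gives the upper bound. \QED

We record a consequence. Dividing \eqref{eq:mask} by $|h(\overline x_{p_k})-h(z_k)|$ shows that, for $j\neq i$,
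\begin{equation}\label{eq:mask2}
j\in\cS_i\iff\sum_{l\in\cP_i}A_{il}\,g_{kl}<a_-\,g_{kj}\ \text{ for some }k\in\cK_i .
\end{equation}
Since all $g_{kl}\geq0$, no regulator of $i$ belongs to $\cS_i$, and ${\bm a}_i$ is feasible for \eqref{eq:lp}. Put $\cT=[n]\setminus(\cS_i\cup\{i\})$. If ${\bm M}_\cT$ in \eqref{eq:M} has full column rank, then ${\bm a}_i$ is the only feasible point. Row $k\geq1$ of ${\bm M}$ is a non-zero multiple of $(g_{kj})_j$.

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}
\textbf{Proof Outline.} The mask removes every gene adjacent in $B_i$ to an experiment that misses the regulators of $i$. By expansion, few genes remain. We then show that their columns are independent.

Write $\cP=\cP_i$, and note that $a_+\leq\lambda a_-$. Let $k$ be an experiment of $B_i$. Since $p_k\notin\cP$, Proposition~\ref{prop:walk} gives
\[
\sum_{l\in\cP}A_{il}g_{kl}\leq2a_+\kappa<a_-=a_-g_{kp_k}.
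\]
So $p_k\notin\cT$ by \eqref{eq:mask2}. If moreover $k\notin\Gamma(\cP)$, then all of $\cP$ is at distance at least $2$ from $p_k$. For $j$ adjacent to $k$ we then have
\[
\sum_{l\in\cP}A_{il}g_{kl}\leq2d_{max}a_+w_+\kappa\leq2d_{max}\lambda^2\kappa\,a_-w_-<a_-g_{kj},
\]
so $j\notin\cT$. Hence $\Gamma(\cT)=\Gamma(\cP)$.

Take $\cP\subseteq Q\subseteq\cT$ with $|Q|=\min(|\cT|,m)$, which is possible because $d_i\leq\tau<m$. Expansion gives
\[
\delta\big(e(\cP)+\underline D\,|Q\setminus\cP|\big)\leq|\Gamma(Q)|=|\Gamma(\cP)|\leq e(\cP).
\]
Since $e(\cP)\leq\overline Dd_i$, we get $|Q\setminus\cP|\leq(1-\delta)d_i/(\rho\delta)$. Thus $|Q|\leq\tau<m$, which forces $Q=\cT$. So $t:=|\cT|\leq\tau$, and every subset of $\cT$ expands.

\medskip
\noindent\textbf{Case (i).} Every non-empty $Q\subseteq\cT$ has an experiment adjacent to exactly one of its members, as otherwise $|\Gamma(Q)|\leq e(Q)/2$. Removing such members one at a time orders $\cT$ as $j_1,\dots,j_t$. It also gives experiments $k_1,\dots,k_t$ of $B_i$ such that $k_r$ is adjacent to $j_r$ and to no $j_q$ with $q>r$. Let $C_{rq}=g_{k_rj_q}/w_-$. As $p_{k_r}\notin\cT$, Proposition~\ref{prop:walk} yields
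\[
C_{rr}\geq1,\qquad0\leq C_{rq}\leq2\lambda\ \ (q<r),\qquad0\leq C_{rq}\leq2\lambda\kappa\ \ (q>r).
\]
Suppose that ${\bm C}{\bm c}={\bm 0}$ and $\|{\bm c}\|_1=1$, and put $u_r=\kappa+\sum_{q\leq r}|c_q|$. Row $r$ gives $|c_r|\leq2\lambda u_{r-1}$, so $u_r\leq(1+2\lambda)u_{r-1}$. Then
\[
1+\kappa=u_t\leq(1+2\lambda)^t\kappa\leq1,
\]
which is impossible. So ${\bm M}_\cT$ has full column rank.

\medskip
\noindent\textbf{Case (ii).} Every $Q\subseteq\cT$ satisfies $|N_i(Q)|\geq|\Gamma(Q)|\geq\delta\underline D|Q|\geq|Q|$, so $\cT$ is matchable. Lemma~\ref{lem:rank}, with any $l\in\cP$, $U=\{l\}$ and $T'=\cT\setminus\{l\}$, shows that ${\bm M}_\cT$ has full column rank. \QED

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
\textbf{Proof Outline.} For each ordered pair $i\neq j$, we find an experiment $k\in\cK_i$ with
\begin{equation}\label{eq:iso}
g_{kj}>0,\qquad\sum_{l\in\cP_i\setminus\{j\}}g_{kl}\leq\frac{3}{4\lambda}\,g_{kj}.
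\end{equation}
To do so, we show that many genes are close to $j$ but have no short walk to $i$ that avoids $j$. An averaging argument then controls the long walks.

Property \eqref{eq:iso} implies the theorem. For $j\notin\cP_i$ it gives $\sum_lA_{il}g_{kl}\leq\frac34a_-g_{kj}$, so $j\in\cS_i$ by \eqref{eq:mask2}. Hence $\cT=\cP_i$. The experiments for the genes $j\in\cP_i$ give a strictly diagonally dominant $d\times d$ submatrix of $(g_{kl})$, so ${\bm M}_\cT$ has full column rank.

Let $n$ be large in terms of $d$. Let $R$ be the largest integer with $d^{R+1}\leq n/100$, and put $r=R-s$. Recall that $d^s=O(\sqrt n)$, with a constant depending only on $d$. The definition of $s$ gives $(\lambda/\kappa)^{s+1}\geq80d\lambda^{R+2}$. Therefore
\begin{equation}\label{eq:par}
d^r\geq\frac{n}{100\,d^{s+2}},\qquad80\,d\,\kappa^{s+1}\lambda^{r+1}\leq1 .
\end{equation}

\subsection{Many genes are close to $j$ and far from $i$}
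Fix $i\neq j$. Let $X_t$ be the set of genes that have a walk to $i$ of length at most $t+s+1$ which does not visit $j$. Thus $i\in X_t$ and $j\notin X_t$. Define
\[
Z_0=\{j\},\qquad Z_{t+1}=\Big(\bigcup_{v\in Z_t}\cP_v\Big)\setminus\big(X_{t+1}\cup Z_0\cup\dots\cup Z_t\big).
\]

\begin{Lemma}\label{lem:grow}
With probability at least $1-n^{-5/2+o(1)}$, we have $|Z_r|\geq d^r/10$.
\end{Lemma}

\noindent\textbf{Proof.} We reveal the graph in stages $t=0,\dots,r-1$. At stage $t$, first reveal the regulators of all genes of $X_t$ that have not yet been examined, by breadth-first search from $i$. This determines $X_{t+1}$. The genes examined so far are those of $X_t\cup Z_0\cup\dots\cup Z_{t-1}$, and none is in $Z_t$. Now reveal the regulators of the genes in $Z_t$, in $d|Z_t|$ successive draws. Given the past, each draw is uniform on at least $n-d$ genes.

Call a draw \emph{lost} if it falls in $X_{t+1}\cup Z_0\cup\dots\cup Z_t$ or repeats an earlier one of these draws. If $Y_t$ draws are lost, then $|Z_{t+1}|=d|Z_t|-Y_t$. Since $d\geq5$, at most $\frac54(d^{t+s+2}+d^{t+1})\leq\frac32d^{t+s+2}$ genes cause a loss. So each draw is lost with conditional probability at most
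\[
q_t=2d^{t+s+2}/n,\qquad\text{and}\qquad\sum_{t<r}q_t\leq\frac52\cdot\frac{d^{R+1}}{n}\leq\frac1{40}.
\]

Let $t_0=\lceil4\log_d\log n\rceil$, which is less than $r$ by \eqref{eq:par}. The stages $t<t_0$ contain $O(\log^4n)$ draws, each lost with conditional probability at most $n^{-1/2+o(1)}$. Five or more are lost with probability at most $n^{-5/2+o(1)}$. Otherwise
\[
|Z_{t_0}|\geq d^{t_0}-4d^{t_0-1}\geq d^{t_0}/5 .
\]

Now let $t_0\leq t<r$, and suppose that $|Z_t|\geq d^t/10$. Stage $t$ has at least $\frac12\log^4n$ draws, and $Y_t$ is dominated by a binomial variable with success probability $q_t$. By Hoeffding's inequality,
\[
Y_t\leq\Big(q_t+\frac1{4\log n}\Big)d|Z_t|
\]
except with probability at most $\exp(-\frac1{16}\log^2n)$. Since $r\leq\log n$, these relative losses add up to at most $\frac1{40}+\frac14<\frac12$. The bound $|Z_t|\geq d^t/10$ therefore persists up to $t=r$, outside an event of probability $n^{-5/2+o(1)}$. \QED

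\subsection{Finding an experiment that satisfies \eqref{eq:iso}}
Here $w_+=\kappa/d$ and $w_-=w_+/\lambda$. Let $W_L(v,l)$ be the number of walks of length $L$ from $v$ to $l$, and put
\[
\psi(v)=\sum_{L>R}w_+^L\sum_{l\in\cP_i}W_L(v,l),\qquad
\cG_{ij}=\big\{v\in Z_r:\ \psi(v)\leq40\,d\,\kappa^{R+1}/d^r\big\}.
\]
These sets do not depend on the weights. As $\sum_vW_L(v,l)=d^L$, we have $\sum_v\psi(v)\leq2d\kappa^{R+1}$. So at most $d^r/20$ genes exceed the threshold in $\cG_{ij}$. By Lemma~\ref{lem:grow}, a union bound and \eqref{eq:par}, with probability at least $1-n^{-1/2+o(1)}$ we have
\[
|\cG_{ij}|\geq\frac{d^r}{20}\geq\frac{n}{2000\,d^{s+2}}\qquad\text{for all }i\neq j .
\]
The law of $G$ is invariant under relabeling, so we may take the perturbed genes to be a uniformly random $K$-subset independent of $G$. It misses a given $\cG_{ij}$ with probability at most $\exp(-K|\cG_{ij}|/n)\leq n^{-3}$. Except with probability at most $1/n$, it meets all of them.

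Let $v=p_k\in\cG_{ij}$. Since $v\notin X_r$, we have $v\neq i$, so $k\in\cK_i$. There is a path from $v$ to $j$ through the disjoint sets $Z_r,\dots,Z_0$. Hence $g_{kj}\geq w_-^r>0$ by Proposition~\ref{prop:walk}. For $l\in\cP_i\setminus\{j\}$, split the walks that contribute to $g_{kl}$ into two classes.

A walk that visits $j$ can be cut at its last visit to $j$. The first part contributes to $g_{kj}$, and the second part has length at least $1$. By \eqref{eq:tail}, these walks contribute at most $2w_+g_{kj}$ for each $l$, and at most $2\kappa g_{kj}$ in total.

A walk that avoids $j$ extends by one edge to a walk from $v$ to $i$ that avoids $j$. Since $v\notin X_r$, the original walk has length greater than $r+s=R$. By \eqref{eq:par}, these walks contribute in total at most
\[
\psi(v)\leq40\,d\,\kappa^{s+1}w_+^r=40\,d\,\kappa^{s+1}\lambda^rw_-^r\leq\frac{w_-^r}{2\lambda}\leq\frac{g_{kj}}{2\lambda}.
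\]
As $2\kappa\leq1/(4\lambda)$, adding the two classes proves \eqref{eq:iso}. \QED

\end{document}
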